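# The Price of Device Diversity: Near-Minimax Kernel Bandits for Every Fleet with Unknown Rating Offsets

Claude

*Autonomous unpublished manuscript*

***Abstract*—A service that selects a deep neural network (DNN) for each of many edge devices, and learns from user ratings, faces a contextual bandit. The usual kernel and neural guarantees deteriorate as the devices become more diverse. We determine how much diversity really costs. We assume that the mean rating lies in the unit ball of a bounded kernel's Hilbert space, up to an unknown bounded device offset. The devices are fixed in advance, each offers at most $K$ models, and the noise is independent and sub-Gaussian. We introduce the *fleet information gain* $G_T$ and give a polynomial-time algorithm with regret $\tilde O(\sqrt{T(G_T+D)})$ over $T$ rounds when delays are at most $D$. For every kernel and every fleet of devices with $G_T\ge D$, this is minimax optimal up to powers of $\log(TK)$. The lower bound also holds without offsets if the rate exceeds $T^{3/4}$ by a polylogarithmic factor. A three-quarters law follows: if each device alone can be learned with regret $O(T^\alpha)$, uniformly over devices, then any number of them can be served with regret $\tilde O(T^{\max\{\alpha,3/4\}}+\sqrt{TD})$.**

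***Index Terms*—Edge inference, contextual bandit, kernel, minimax regret, delayed feedback**

## I. Introduction

An application that runs DNN inference on edge devices must serve thousands of device types, and the model that users like best differs among them. Lu, Yang, Xu and Ren [1] proposed to learn this choice from delayed ratings of quality of experience (QoE). Their engine, Aquaman, concatenates device and model features and runs a neural bandit [2]. Its regret is $\tilde O(\tilde d\sqrt{TD})$, where $D$ is the largest delay and $\tilde d$ is the effective dimension of the neural tangent kernel (NTK) over all device–model pairs.

The purpose of that design is to scale to extremely diverse devices. The guarantee does not show that this is possible, because each new kind of device can increase $\tilde d$. Sharper bounds of the form $\tilde O(\sqrt{T\gamma_T})$, where $\gamma_T$ is the information gain, have the same weakness [4], [5]. Regression-based methods avoid $\gamma_T$, but pay $\sqrt K\,T^{3/4}$ for a pool of $K$ models [6].

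We therefore ask: *how much harder is a fleet of devices than a single device?* Recent work determines the regret for a single context [8] and for Sobolev kernels [9]. We answer the question for arbitrary kernels and fleets. We assume a bounded Hilbert norm, devices fixed in advance, independent sub-Gaussian noise, and an unknown rating offset for each device. Throughout, $\tilde O$ and $\tilde\Omega$ hide powers of $\log(TK)$.

The paper makes four contributions.

- We define the fleet information gain $G_T$ and give a polynomial-time algorithm, Shoal, with regret $\tilde O(\sqrt{T(G_T+D)})$.
- We prove an $\tilde\Omega(\sqrt{TG_T})$ lower bound for every kernel and every fleet with $G_T\ge1/T$, even when each device always offers its whole pool. We give two conditions under which it needs no offsets.
- We deduce that diversity can raise the regret exponent to $3/4$, but cannot raise an exponent that is already at least $3/4$.
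- For the ReLU NTK with large pools, we show that an arbitrary fleet has the rate of a single device, with constants independent of the number of device features.

## II. Motivation for a Fleet-Aware Complexity Measure

**Per-device learning.** A separate bandit for each device type can incur linear regret when most types are rare.

**Pooled learning.** A single predictor shares data among devices. Its usual analysis, however, treats uncertainty about any device–model pair as equally costly. It does not distinguish pairs that compete within one round from pairs that never meet.

**A shared budget.** Many models can be hard to search because of one hidden bump in the QoE function. In contrast, making $N$ unrelated devices hard takes $N$ bumps, and these share one norm budget. Each device then receives $T/N$ ratings and a squared signal strength of $1/N$. This suggests measuring information at the signal-to-noise ratio $T/N^2$ per device, and then taking the worst $N$. Our theorems show that this intuition gives the right answer.

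## III. Overview of Shoal

Shoal is a cascade of about $\log_2T$ stages. Each stage receives a set of candidate models and has three tasks.

**Exploration.** With a fixed probability, the stage deploys a model drawn from an experimental design. This probability doubles from one stage to the next.

**QoE prediction.** The stage keeps ridge predictors with regularization proportional to $1,2,4,\dots$, one for each number of devices that might share the norm. It splits each candidate's feature vector into pieces and evaluates each piece with a different predictor.

**Filtering.** If the stage does not explore, it passes the nearly best candidates to the next stage.

## IV. Formulation, Algorithm, and Analysis

### A. Preliminaries on Kernels and Designs

A context $x$ describes a device–model pair. The kernel is $\langle\phi(x),\phi(x')\rangle$, where $\phi$ maps into a Hilbert space and $\|\phi(x)\|\le1$. We write $\|z\|_M^2=\langle z,Mz\rangle$. The letters $c,C$ denote positive absolute constants unless stated otherwise.

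For a distribution $p$ on a finite set $A$ of contexts, let
$$z_x=\phi(x)-\mathbb E_p\phi,\qquad \Sigma(p)=\mathbb E_{x\sim p}\,z_xz_x^\top .$$
Moving $p$ towards a point mass gives
$$\Sigma((1-\alpha)p+\alpha\delta_x)=(1-\alpha)\Sigma(p)+\alpha(1-\alpha)z_xz_x^\top. \tag{1}$$
Suppose that $p$ maximizes $\log\det(I+mB^{-1}\Sigma(p))$, where $m>0$ and $B\succeq I$. Put $M=B+m\Sigma(p)$. Differentiating along (1) gives the Kiefer–Wolfowitz condition [13]:
$$\|z_x\|_{M^{-1}}^2\le \operatorname{tr}(\Sigma(p)M^{-1})\quad\text{for all }x\in A. \tag{2}$$
Averaging over $p$ shows that equality holds on its support.

For finite-rank $X\succeq0$, the function $\log\det(I+X)$ is monotone and subadditive, and
$$\operatorname{tr}\big(X(I+X)^{-1}\big)\le\log\det(I+X)\le\operatorname{tr}X\le\det(I+X)-1. \tag{3}$$

### B. Problem Formulation

Let $T,K\ge2$. A *menu* is a nonempty set of at most $K$ contexts, representing the models available on one device. A *fleet* is any family of menus, finite or infinite.

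Menus $A_1,\dots,A_T$ from the fleet are fixed in advance and revealed one at a time. In round $t$ the learner selects $x_t\in A_t$, which produces the rating
$$y_t=b_t+h(x_t)+\eta_{t,x_t},\qquad h(x)=\langle\theta,\phi(x)\rangle,\quad\|\theta\|\le1.$$
The unknown offsets $b_t\in[-1,1]$ are also fixed in advance. They represent satisfaction with the device itself. The standard kernel model has $b_t=0$.

The noise vectors $(\eta_{t,x})_x$ are independent across rounds and of the learner's randomness. Their entries are centered and 1-sub-Gaussian. The rating of round $s$ arrives, with its index, by the start of round $s+D$. Here $1\le D\le T$, and $D=1$ means immediate feedback. The regret is
$$R_T=\mathbb E\sum_{t=1}^T\Big(\max_{x\in A_t}h(x)-h(x_t)\Big).$$

The **fleet information gain** is
$$G_T=\max_{1\le N\le\sqrt T}g(N),\qquad g(N)=\sup_{p_1,\dots,p_N}\log\det\Big(I+\frac{T}{N^2}\sum_{i=1}^N\Sigma(p_i)\Big), \tag{4}$$
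where each $p_i$ is supported within one menu of the fleet. Let $N^*$ be a maximizing integer, and set $g(0)=0$.

The quantity $G_T$ is at most $\sup_\mu\log\det(I+T\,\mathbb E_\mu\phi\phi^\top)$, the design form of the usual information gain. Section V shows that it can be polynomially smaller.

### C. Algorithm for Online Model Selection

Set
$$L=\lceil\log_2T\rceil+1,\quad J=\lfloor\log_2\min\{\sqrt T,T/D\}\rfloor,\quad \lambda_j=2^j\log(2K),\quad Q=(J+1)\lambda_0T.$$
Let $m_j=\lceil T2^{-j}\rceil$ for $0\le j<J$, and let $m_J=0$. Stage $\ell$ explores with probability $\rho=2^{\ell-L}$.

All remaining quantities belong to one stage $\ell<L$. Suppose it receives a set $A$ in round $t$. It chooses a design $p_t$ on $A$, with centered features $z_{t,x}$ and covariance $\Sigma_t=\Sigma(p_t)$. For $0\le j\le J$, write
$$V_{t,j}=\lambda_jI+\rho\sum_{s\le t}\Sigma_s,\qquad U_j=V_{t-D,j},\qquad M_j=U_j+\rho m_j\Sigma_t .$$
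The design is required to satisfy
$$\max_{x\in A}\sum_{j=0}^J\|z_{t,x}\|^2_{M_j^{-1}}\le\sigma_t^2:=T^{-2}+\sum_{j=0}^J\operatorname{tr}(\Sigma_tM_j^{-1}). \tag{5}$$
Appendix A computes such a design without using any ratings. In rounds that do not reach the stage, set $\Sigma_t=0$ and $\sigma_t=0$.

Let $Y_t$ be the sum of $z_{s,x_s}y_s$ over the rounds $s\le t-D$ in which this stage explored. For $x\in A$, put $r_{-1}=0$ and $r_j=U_jM_j^{-1}z_{t,x}$. The prediction and the filtering threshold are
$$\hat h_t(x)=\sum_{j=0}^J\langle r_j-r_{j-1},U_j^{-1}Y_t\rangle,\qquad \tau_t=\sigma_t^2\sqrt{Q/S_t},\qquad S_t=\rho\sum_{s\le t}\sigma_s^2. \tag{6}$$

**Algorithm 1** Shoal, round $t$

1. Set $A\leftarrow A_t$.
2. For stages $\ell=1,\dots,L-1$:
   - Compute $p_t$ satisfying (5), and store $\Sigma_t$ and $\sigma_t$.
   - With probability $2^{\ell-L}$, deploy $x_t\sim p_t$, assign its rating to this stage alone, and end the round.
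   - Otherwise set $A\leftarrow\{x\in A:\hat h_t(x)\ge\max_A\hat h_t-\tau_t\}$.
3. At stage $L$, deploy any element of $A$.

### D. Theoretical Analysis

All statements refer to the model of Section IV-B.

**Theorem IV.1.** *For every kernel and every fleet, Shoal satisfies*
$$R_T\le C\log^2(T)\sqrt{T(G_T+D)\log K}.$$
*It needs only $T$, $K$, $D$ and kernel evaluations, and uses $\operatorname{poly}(T,K)$ arithmetic operations.*

**Theorem IV.2.** *For every kernel and every fleet with $G_T\ge1/T$, every algorithm has an instance on which*
$$R_T\ge c\,\sqrt{TG_T}\,/\log^{12}(TK).$$
*The instance has immediate feedback and standard Gaussian noise. It uses at most $\min\{\sqrt T,\lceil G_T\rceil\}$ menus, each with a fixed offset. All offsets can be taken to be zero if either*

*(a) every menu contains a default context with $\phi=0$, or*

*(b) $G_T\ge CN^*\log^3(TK)$.*

The proofs are in Appendices A and B. Together, the theorems show that the minimax regret is $\sqrt{TG_T}$ up to logarithmic factors whenever $D\le G_T$. Since $N^*\le\sqrt T$, condition (b) extends this to the standard model whenever $\sqrt{TG_T}\ge CT^{3/4}\log^{3/2}(TK)$.

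The next consequence, proved in Appendix C, does not mention any complexity measure.

**Corollary IV.3 (three-quarters law).** *Let $R_n^{(1)}$ be the supremum, over menus in the fleet, of the minimax regret for $n$ rounds with that menu alone, without offsets or delay. On the whole fleet, Shoal satisfies*
$$R_T=\tilde O\Big(\max_{1\le n\le T}(T/n)^{3/4}\big(R_n^{(1)}+\sqrt n\big)+\sqrt{TD}\Big).$$
*In particular, $R_n^{(1)}=O(n^\alpha)$ implies $R_T=\tilde O(T^{\max\{\alpha,3/4\}}+\sqrt{TD})$.*

Neither $T^{3/4}$ nor $\sqrt{TD}$ can be removed in general. Take menus with features $\{0,\mathbf e_u\}$, where $\mathbf e_1,\mathbf e_2,\dots$ are orthonormal. Then $R_n^{(1)}=O(\sqrt n)$, but $G_T\ge\lfloor\sqrt T\rfloor\log(5/4)$. Theorem IV.2(a) therefore recovers the exponent $3/4$ of [7].

For the delay term, present $m=\lfloor T/D\rfloor$ of these menus for $D$ consecutive rounds each. Take $\theta=m^{-1/2}\sum_{u\le m}\pm\mathbf e_u$ with random signs. No rating arrives in time to help, so the expected regret is at least $D\sqrt m/2$.

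### E. Practical Considerations

**QoS constraints.** A quality-of-service constraint may remove arbitrary models from a menu. Adding all submenus to a fleet leaves (4) unchanged. Thus, when $D\le G_T$, such constraints change the minimax regret by at most logarithmic factors.

**Other scales.** If the norm, offsets and noise parameter have a known common bound larger than one, divide the ratings by it. The upper bound is multiplied by that bound.

**The role of offsets.** Without offsets, some condition such as (a) or (b) is necessary. The single menu with features $\{\mathbf e,(1-4/\sqrt T)\mathbf e\}$ has $G_T=\log5$. For large $T$, following the sign of the average past rating loses $O(1/\sqrt{tT})$ in round $t$, and hence $O(1)$ in total.

## V. Evaluation for the Neural Tangent Kernel

Our evaluation is analytical. As in [1], concatenate device features $u\in\mathbb R^{d_{\rm dev}}$ with model features $a\in[0,1]^q$. Use the normalized context $x=(u,a,1)/\|(u,a,1)\|$. Take the ReLU NTK of [2], of fixed depth at least two, scaled to have unit diagonal. Shoal evaluates this kernel directly and does not train a finite network.

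**Theorem V.1.** *Let $q\ge1$ and $d_{\rm dev}\ge0$. In the model of Section IV-B, let the fleet consist of all menus whose contexts share the same $u$. Then Shoal satisfies*
$$R_T\le C\log^{5/2}(T)\sqrt{\log K}\,\Big(T^{\frac{2q+1}{2q+2}}+\sqrt{TD}\Big).$$
*If $K\ge T^{q/(q+1)}$ and $T\ge C$, every algorithm has regret at least $c\,T^{\frac{2q+1}{2q+2}}/\log^{12}T$ on some instance with one device, no offsets and no delay. Here $c,C$ depend only on $q$ and the depth.*

The proof is in Appendix C. For comparison, the information-gain bound of [5] has exponent $1-1/(2(d_{\rm dev}+q+1))$, which tends to one as device features are added.

The theorem also shows why a complexity measure must take menus into account. Restrict $u$ to the unit cube and let $K=T$. If menus may mix different values of $u$, the theorem applies with $q+d_{\rm dev}$ model features and gives a larger exponent. The kernel, the set of contexts and $K$ are the same in both problems.

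## VI. Related Work

Information-gain bounds for contextual kernel bandits originate in [3], [4], and were carried to neural networks in [2], [5]. Dimension-free rates with exponent $3/4$ are due to Abe and Long [7] and, for kernels, Foster and Rakhlin [6]. Since $R_n^{(1)}=O(\min\{n,\sqrt{Kn}\})$, Corollary IV.3 gives $\tilde O(K^{1/4}T^{3/4})$ without delay. The larger bound in [6] also covers adaptively chosen contexts, which ours does not. See [17] for adaptive action sets in the linear case.

Two recent papers are closest to ours. Ma and Scarlett [8] prove a general $\tilde\Omega(\sqrt{T\gamma_T})$ lower bound without contexts. The single-menu case of Theorem IV.2 is essentially their result.

Hu and Simchi-Levi [9] obtain minimax exponents for Sobolev kernels, in the broader setting of reinforcement learning. The idea that states share a norm budget, and the comparison of one-state and many-state instances, appear there. The NTK is closely related to a Sobolev kernel [18], so we do not claim the exponent of Theorem V.1 as new for fixed $d_{\rm dev}$. Our main theorems need no smoothness, dimension or spectral assumption.

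Several tools are borrowed. Offsets and action centering come from semiparametric bandits [10], [11]. Giving each stage its own data goes back to Auer [12]. The telescoping split in (6) follows the equivalence of the K- and J-methods of interpolation [14]. The lower bound ends with an Assouad-type testing argument. Additive delay penalties, with factors depending on the dimension, were obtained in [15], [16].

## VII. Conclusion

For devices fixed in advance and unknown rating offsets, the fleet information gain determines the minimax regret of every kernel up to logarithmic factors, provided that $D\le G_T$. Three cases remain outside this characterization: adaptively chosen devices, longer delays for a particular kernel, and offset-free problems that satisfy neither condition of Theorem IV.2.

## Appendix A: Proof of Theorem IV.1

Give each stage its own coins, sampling randomness and independent copy of the noise. This does not change the law of the process, because only one stage acts in each round.

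The sets received by stage $\ell$ then depend only on the randomness of earlier stages. Fix $\ell<L$ and condition on that randomness. The designs, operators and thresholds of stage $\ell$ become deterministic, and its observations are independent across rounds. Note that $\rho\le1/2$, $\lambda_0\ge1$ and $\operatorname{tr}\Sigma_t\le1$.

**Lemma A.1.** $S_T\le(2J+10)G_T+2D+1$.

*Proof.* Fix $j\le J$. Put $N=2^j$ and $m=\lceil T/N\rceil$, so that $m\ge D$. We first show
$$\rho\sum_t\operatorname{tr}\big(\Sigma_t(V_{t-D,j}+\rho m\Sigma_t)^{-1}\big)\le2g(N). \tag{7}$$

Divide the rounds into $N$ consecutive blocks of length $m$, padding with zero covariances. Draw $t_i$ uniformly from block $i$, independently for each block. Define
$$W_{-1}=W_0=\lambda_jI,\qquad W_i=W_{i-2}+\rho m\Sigma_{t_i}.$$
For $t$ in block $i$, all blocks up to $i-2$ end before round $t-D$. Hence $\mathbb E[W_i\mid t_i=t]\preceq V_{t-D,j}+\rho m\Sigma_t$.

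The operator inverse is decreasing and convex. By Jensen's inequality and (3), the left side of (7) is at most
$$\mathbb E\sum_i\operatorname{tr}\big((W_i-W_{i-2})W_i^{-1}\big)\le\mathbb E\sum_i\log\det(W_{i-2}^{-1}W_i).$$
The odd and even terms telescope separately. Each of the two sums is at most $g(N)$, because $\rho m/\lambda_j\le T/N^2$. This proves (7).

Thus each $j<J$ contributes at most $2G_T$ to $S_T$. For $j=J$ there are two cases.

- If $\sqrt T\le T/D$, then $2^J>\sqrt T/2$, so $\rho m\Sigma_t\preceq4U_J$. By (7), the contribution is at most $10G_T$.
- Otherwise $2^J>T/(2D)$, and the contribution is at most $T/\lambda_J\le2D$.

The terms $T^{-2}$ contribute at most one. □

Let $e_t=\max_{x\in A}|\hat h_t(x)-\langle\theta,z_{t,x}\rangle|$. Sums involving $e_t$ or $\tau_t$ run over the rounds that reach the stage.

**Lemma A.2.** $\sum_t\mathbb E[e_t^2]/\sigma_t^2\le CQ$.

*Proof.* Fix $t$ and $x$. Write $z=z_{t,x}$, $\psi_j=r_j-r_{j-1}$ and $\omega_j=\|z\|_{M_j^{-1}}$, with $\omega_{-1}=0$. Since $m_J=0$, we have $\sum_j\psi_j=z$.

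We have $\|r_j\|_{U_j^{-1}}\le\omega_j$, and $U_j$ increases with $j$. Together with (5), this gives
$$\|\psi_j\|_{U_j^{-1}}\le\omega_j+\omega_{j-1},\qquad\sum_j(\omega_j+\omega_{j-1})^2\le4\sigma_t^2. \tag{8}$$
Also $z-r_j=\rho m_j\Sigma_tM_j^{-1}z$. By Cauchy–Schwarz, $|\langle z-r_j,w\rangle|\le\omega_j\sqrt{\rho m_j}\,\|w\|_{\Sigma_t}$ for every $w$. Therefore, for $j\ge1$,
$$|\langle\psi_j,w\rangle|\le(\omega_j+\omega_{j-1})\sqrt{\rho m_{j-1}}\,\|w\|_{\Sigma_t}. \tag{9}$$

Centering removes the offsets, so $\mathbb EY_t=\rho\sum_{s\le t-D}\Sigma_s\theta$. With $\zeta=Y_t-\mathbb EY_t$,
$$\hat h_t(x)-\langle\theta,z\rangle=-\sum_j\langle\psi_j,\lambda_jU_j^{-1}\theta\rangle+\Big\langle\sum_jU_j^{-1}\psi_j,\zeta\Big\rangle. \tag{10}$$

*Bias.* The term $j=0$ is at most $\omega_0\beta_{t,0}$ in absolute value, where $\beta_{t,0}=\sqrt{\lambda_0}$. For $j\ge1$, write
$$\lambda_jU_j^{-1}=\lambda_jV_{t,j}^{-1}+E_{t,j}.$$
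Then $0\preceq E_{t,j}\preceq\lambda_jU_j^{-1}$, and telescoping gives $\sum_tE_{t,j}\preceq DI$. Apply (9) to the first part and (8) to the second. The $j$th bias term is at most $(\omega_j+\omega_{j-1})\beta_{t,j}$, where
$$\beta_{t,j}=\sqrt{\rho m_{j-1}}\,\|\lambda_jV_{t,j}^{-1}\theta\|_{\Sigma_t}+\sqrt{\lambda_j}\,\|\theta\|_{E_{t,j}}.$$

The inequality $I-X\preceq X^{-1}-I$ for $X\succ0$ implies
$$V_{t,j}^{-1}\rho\Sigma_tV_{t,j}^{-1}\preceq V_{t-1,j}^{-1}-V_{t,j}^{-1}.$$
Hence $\sum_t\rho\|\lambda_jV_{t,j}^{-1}\theta\|_{\Sigma_t}^2\le\lambda_j$, and
$$\sum_t\beta_{t,j}^2\le2m_{j-1}\lambda_j+2\lambda_jD\le10\lambda_0T.$$
By (8), the squared bias is at most $4\sigma_t^2\sum_j\beta_{t,j}^2$ for every $x$. Its contribution to the lemma is at most $CQ$.

*Noise.* By (8), $\|\sum_jU_j^{-1}\psi_j\|_{U_0}\le2\sigma_t\sqrt{J+1}$.

Consider any fixed $w$ with $\|w\|_{U_0}\le1$, and let $\alpha=\sqrt{\lambda_0}/8$. Then $v=\pm\alpha\langle w,z_{s,x_s}\rangle$ satisfies $|v|\le1/4$. Given $x_s$, the rating has a mean $\mu$ with $|\mu|\le2$, so
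$$\mathbb E[e^{vy_s}\mid x_s]\le e^{v\mu+v^2/2}\le1+v\mu+6v^2.$$
Average over $x_s$ and the exploration coin, and multiply over rounds. This gives
$$\mathbb Ee^{\pm\alpha\langle w,\zeta\rangle}\le\exp\Big(6\alpha^2\rho\sum_{s\le t-D}\|w\|_{\Sigma_s}^2\Big)\le e^{\lambda_0}.$$
The maximum $Z$ of $|\langle w,\zeta\rangle|$ over $K$ such vectors satisfies $\Pr(Z>r)\le e^{2\lambda_0-\alpha r}$. Thus $\mathbb EZ^2\le C\lambda_0$. The largest squared noise term in (10) therefore has expectation at most $C(J+1)\lambda_0\sigma_t^2$. Summing over $t$ proves the lemma. □

**Regret.** Filtering can discard the best candidate only if $2e_t>\tau_t$, and it then lowers the best available value by at most $2e_t$. This loss is at most $4e_t^2/\tau_t$.

The values of the surviving candidates differ by at most $\tau_t+2e_t\le2\tau_t+e_t^2/\tau_t$. The next stage deploys one of them with conditional probability $2\rho\le1$. Stage 1 explores with probability at most $1/T$, which costs at most 2 in total. Consequently,
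$$R_T\le2+\sum_{\ell<L}\mathbb E\sum_t\big(5e_t^2/\tau_t+4\rho\tau_t\big).$$
Under the conditioning for a given stage, Lemma A.2 and (6) yield
$$\sum_t\frac{\mathbb Ee_t^2}{\tau_t}\le C\sqrt{QS_T},\qquad\sum_t\rho\tau_t=\sqrt Q\sum_t\frac{S_t-S_{t-1}}{\sqrt{S_t}}\le2\sqrt{QS_T}.$$
Lemma A.1 now gives the stated regret bound.

**Computation.** Consider
$$\Phi(p)=\sum_{j<J}\frac{\log\det(I+\rho m_jU_j^{-1}\Sigma(p))}{\rho m_j}+\operatorname{tr}(U_J^{-1}\Sigma(p)),$$
which lies in $[0,2]$. If (5) fails at $x$, the derivative of $\Phi$ along (1) at $\alpha=0$ exceeds $T^{-2}$. The second derivative is $O(T)$ in absolute value, since $U_j\succeq2^jI$, $m_j\le T$ and $\|z_x\|\le2$.

A step of length $cT^{-3}$ therefore increases $\Phi$ by $\Omega(T^{-5})$. Starting from the uniform design, (5) holds after $O(T^5)$ steps. All calculations take place in the span of at most $TK$ features and use only their Gram matrix. □

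## Appendix B: Proof of Theorem IV.2

We hide independent bumps in several menus. The main difficulty is that a bump meant for one menu may create an easily found good action in another. We control this interference using a smaller value of $N$.

Write $G=G_T$ and $\Lambda=\log_2(TK)$. For a menu $A$, let
$$\operatorname{osc}_A(w)=\max_{x,x'\in A}\langle w,\phi(x)-\phi(x')\rangle.$$

**Lemma B.1.** *Let $1\le N'\le\sqrt T$. There is an operator $B'\succeq N'I$ with $\log\det(B'/N')\le g(N')$ such that every menu $A$ has a design $p'_A$ satisfying*
$$\operatorname{osc}_A(w)^2\le\frac{4G}{T}\Big(\|w\|_{B'}^2+\frac T{N'}\|w\|^2_{\Sigma(p'_A)}\Big)\quad\text{for all }w. \tag{11}$$
*Moreover, if $g(N')\le N'$, then $g(N)\le3g(N')$ for all $N\ge N'$.*

*Proof.* Start with $B'=N'I$. Add $(T/N')\Sigma(p)$ whenever some design $p$ increases $\log\det(B'/N')$ by more than $g(N')/N'$. By (4), fewer than $N'$ additions are possible. Padding with point masses shows that $\log\det(B'/N')\le g(N')$ at termination.

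Let $p'_A$ maximize the next increment on $A$. By (2) and (3), every centered feature of $A$ has squared norm at most $g(N')/T\le G/T$ with respect to $(B'+(T/N')\Sigma(p'_A))^{-1}$. Cauchy–Schwarz gives (11).

Now suppose $g(N')\le N'$. By (3) and $e^a-1\le2a$ on $[0,1]$, every design satisfies $\operatorname{tr}(B'^{-1}\Sigma(p))\le2g(N')/T$. For $X=(T/N^2)\sum_{i\le N}\Sigma(p_i)$, it follows that
$$\log\det(I+X)\le\log\det(B'/N')+N'\operatorname{tr}(B'^{-1}X)\le3g(N').\qquad\square$$

**Step 1: choosing the number of devices.** Let $N_0=\min\{N^*,\lceil G\rceil\}$. Lemma B.1 gives $g(N_0)\ge G/3$.

Put $P=\lceil C_1\Lambda^5\rceil$, where the absolute constant $C_1\ge1$ is fixed in Step 4. Iterating $N\mapsto\lfloor N/P\rfloor$ from $N_0$ reaches zero in at most $\Lambda$ steps. Hence some $N\le N_0$, with $N'=\lfloor N/P\rfloor$, satisfies
$$g(N)-g(N')\ge G/(3\Lambda).$$
If $N'\ge1$, take $B'$ from Lemma B.1 and put $B=(N/N')B'$. Otherwise put $B=NI$. In both cases $B\succeq NI$ and $\log\det(B/N)\le g(N')$.

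Choose menus $A^1,\dots,A^N$ that attain $g(N)$ to within $G/(12\Lambda)$. For $0<s\le1$, define
$$F(s)=\max_{p_i\text{ on }A^i}\log\det\Big(I+\frac{sT}{N}B^{-1}\sum_i\Sigma(p_i)\Big).$$
Then $F(1)\ge G/(4\Lambda)$ and $F(s)\le sT$. We will use only the weaker bound $F(1)\ge G/(8\Lambda)$.

**Step 2: choosing a design.** Since $G\ge1/T$, after $O(\Lambda)$ halvings of $s$ we have $F(s)\le F(1)/2$. Thus some $s$ satisfies $F(s)-F(s/2)\ge cG/\Lambda^2$.

Take maximizing designs $p_i$ at this $s$, with centered features $z_{i,x}$. Set
$$M=B+\frac{sT}N\sum_i\Sigma(p_i),\qquad v_i^2=\operatorname{tr}(\Sigma(p_i)M^{-1}).$$
Use the same designs at $s/2$. Since $-\log(1-a/2)\le a$ on $[0,1]$, we obtain
$$\frac{sT}N\sum_iv_i^2\ge F(s)-F(s/2)\ge cG/\Lambda^2.$$

Discard the indices with $v_i^2<\sum_kv_k^2/(2N)$. The others carry at least half of the sum and occupy $O(\Lambda)$ dyadic ranges. So there are a set $\mathcal I$ of $n$ indices and a number $v>0$ such that
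$$v\le v_i\le2v\ \ (i\in\mathcal I),\qquad \frac{sT}Nnv^2\ge\Delta:=\frac{c_0G}{\Lambda^3}. \tag{12}$$
The absolute constant $c_0$ does not depend on $C_1$. In particular, $v^2\ge\Delta/T$. By (2), $\|z_{i,x}\|_{M^{-1}}\le v_i$ for all $x\in A^i$, with equality on the support of $p_i$.

**Step 3: the random instance.** For $i\in\mathcal I$, draw $X_i\sim p_i$ independently, and set
$$\epsilon=\tfrac1{30}\sqrt{\Delta/T},\qquad w_i=\frac{\epsilon}{v^2}M^{-1}z_{i,X_i}.$$
The function $x\mapsto\langle w_i,z_{i,x}\rangle$ has mean zero under $p_i$ and is at least $\epsilon$ at $X_i$. Also $\|w_i\|_M\le2\epsilon/v$. Therefore
$$\operatorname{osc}_{A^i}(w_i)\ge\epsilon,\qquad\|w_i\|_M\le1/15. \tag{13}$$
Since $\sum_i\Sigma(p_i)\preceq NM/(sT)$, every fixed vector $o$ with $\|o\|_{M^{-1}}\le5v$ satisfies
$$\sum_{i\in\mathcal I}\mathbb E\langle w_i,o\rangle^2\le\frac{25\epsilon^2N}{sTv^2}\le\frac{25\epsilon^2n}{\Delta}=\frac n{36T}. \tag{14}$$

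Let $\delta=P^{-2}$. Independently, let each $\xi_i$ equal $+1$ or $-1$ with probability $\delta/2$ each, and zero otherwise. Set
$$\theta=\sum_{i\in\mathcal I}\xi_iw_i,\qquad\theta_{-j}=\theta-\xi_jw_j.$$
In each round, present $A^j$ for an independent uniform $j\in\mathcal I$.

Fix a reference context $x_A^0$ in each menu $A$, and give the menu the offset $-\langle\theta,\phi(x_A^0)\rangle$. The mean rating in round $t$ is then $\langle\theta,o_t\rangle$, where $o_t=\phi(x_t)-\phi(x^0_{A_t})$. Whatever the learner selects, $\|o_t\|_{M^{-1}}\le4v$.

**Step 4: interference is small.** For each $j\in\mathcal I$, we claim that the event
$$\mathcal E_j=\{\|\theta_{-j}\|\le1/2,\ \operatorname{osc}_{A^j}(\theta_{-j})\le\epsilon/4\}$$
has probability at least $0.7$.

If $N'=0$, then $n<P$, and $\theta_{-j}=0$ with probability at least $1-1/P$. This proves the claim in that case.

Otherwise, $P\le N/N'\le2P$. Also $2\le N\le\lceil G\rceil$, so $n\le2G$. Because $M\succeq NI$, (13) gives $\mathbb E\|\theta_{-j}\|^2\le\delta/225$. The norm condition therefore fails with probability less than $0.1$.

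Let $\Sigma'=\Sigma(p'_{A^j})$. A variance is at most the second moment about any center, so $\|w\|_{\Sigma'}^2\le\mathbb E_{x\sim p'_{A^j}}\langle w,z_{j,x}\rangle^2$. By (14),
$$\mathbb E\sum_{i\ne j}|\xi_i|\frac T{N'}\|w_i\|_{\Sigma'}^2\le\frac{\delta n}{36N'}\le\frac1{18P}.$$
With probability at least $0.9$, this sum is at most $1/P$. Moreover, $B'\preceq M/P$ gives $\|w_i\|_{B'}^2\le1/P$. On that event, (11) shows that every $i\ne j$ with $\xi_i\ne0$ satisfies
$$\operatorname{osc}_{A^j}(w_i)\le\beta:=\sqrt{8G/(TP)}\le C\epsilon\sqrt{\Lambda^3/P}.$$

For $x\in A^j$, consider the truncated sum
$$\sum_{i\ne j}\xi_i\langle w_i,z_{j,x}\rangle\,\mathbf 1\{\operatorname{osc}_{A^j}(w_i)\le\beta\}.$$
Its terms are independent, centered and bounded by $\beta$. By (14) and $n\le2G$, its variance is at most $C\epsilon^2\Lambda^3/P^2$.

Choose $C_1$ so that $\beta\le\epsilon/(100\Lambda)$ and this variance is at most $\epsilon^2/(1000\Lambda)$. By Bernstein's inequality, all these sums have absolute value at most $\epsilon/8$, except with probability $2Ke^{-5\Lambda}<0.1$. On the preceding event they equal $\langle\theta_{-j},z_{j,x}\rangle$. This proves the claim.

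**Step 5: the bumps cannot be detected.** Fix $j$, $\theta_{-j}$ and $w_j$. Let $\mathbb P_0$ and $\mathbb P_\pm$ be the laws of the history under $\theta_{-j}$ and $\theta_{-j}\pm w_j$. By Pinsker's inequality and the chain rule for relative entropy, the total variation distance $d_j$ between $\mathbb P_+$ and $\mathbb P_-$ satisfies
$$d_j^2\le\mathbb E_0\sum_t\langle w_j,o_t\rangle^2.$$

For fixed $o$, put $f_j(o)=\mathbb E\langle w_j,o\rangle^2$. Given $\xi_j=0$, the history is independent of $w_j$. This event has probability at least $1/2$, so
$$\mathbb Ed_j^2\le\mathbb E\Big[\sum_tf_j(o_t)\,\Big|\,\xi_j=0\Big]\le2\,\mathbb E\sum_tf_j(o_t).$$
The last expectation is taken under the same law for every $j$. Summing and applying (14) gives $n^{-1}\sum_j\mathbb Ed_j\le18^{-1/2}<1/4$.

On $\mathcal E_j$, both parameters $\theta_{-j}\pm w_j$ lie in the unit ball. For any action in $A^j$, its regrets under the two parameters sum to at least
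$$\operatorname{osc}_{A^j}(w_j)-2\operatorname{osc}_{A^j}(\theta_{-j})\ge\epsilon/2.$$
The current menu is independent of the past. Hence, when $A^j$ is presented, the two expected regrets sum to at least $(\epsilon/2)(1-d_j)$.

The expected regret in each round, counted only when $\|\theta\|\le1$, is therefore at least
$$\frac1n\sum_j\frac\delta2\cdot\frac\epsilon2\big(\Pr(\mathcal E_j)-\mathbb Ed_j\big)\ge\frac{\delta\epsilon}{10}.$$
When $\|\theta\|\le1$, the offsets lie in $[-1,1]$. Some admissible parameter and fixed menu sequence thus have regret at least $T\delta\epsilon/10\ge c\sqrt{TG}/\Lambda^{12}$.

**Removing the offsets.** Under (a), choose the default context as the reference.

Under (b), after choosing the menus in Step 1, add $T\sum_{i\le N}\phi(x^0_{A^i})\phi(x^0_{A^i})^\top$ to $B$. This increases $\log\det(B/N)$ by at most $N\log(1+T)$. Since $N\le N^*$, a large enough constant in (b) ensures both $F(1)\ge G/(8\Lambda)$ and $\Delta\ge1$.

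Now $\|\phi(x^0_{A^i})\|^2_{M^{-1}}\le1/T\le v^2$. With zero offsets, the observed vector $o_t=\phi(x_t)$ satisfies $\|o_t\|_{M^{-1}}\le5v$. Thus (14) still applies, and the rest of the proof is unchanged. □

## Appendix C: Proofs of Corollary IV.3 and Theorem V.1

Let $\gamma^{(1)}_n=\sup_p\log\det(I+n\Sigma(p))$, where $p$ ranges over designs on single menus. Subadditivity gives
$$g(N)\le N\gamma^{(1)}_{T/N^2}. \tag{15}$$

**Proof of Corollary IV.3.** For a fleet with one menu, we may take $N^*=1$. Indeed, $\sum_i\Sigma(p_i)\preceq N\Sigma(\bar p)$ for the average design $\bar p$.

Apply Theorem IV.2(b) to each menu at horizon $n\ge2$. Either its information gain is $O(\log^3(nK))$, or the lower bound applies. Hence $\gamma_n^{(1)}=\tilde O(1+(R_n^{(1)})^2/n)$. This is also true for $n=1$, since $\gamma_1^{(1)}\le1$.

For $N\le\sqrt T$, put $n=\lceil T/N^2\rceil$, so that $N\le\sqrt{2T/n}$. By (15),
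$$\sqrt{Tg(N)}=\tilde O\big((T/n)^{3/4}(R_n^{(1)}+\sqrt n)\big).$$
Theorem IV.1 completes the proof. □

**Proof of Theorem V.1.** Constants may now depend on $q$ and the depth. For $t=\langle x,x'\rangle$, define
$$\kappa_0(t)=1-\frac{\arccos t}{\pi},\qquad\kappa_1(t)=t\kappa_0(t)+\frac{\sqrt{1-t^2}}{\pi}.$$
The NTK of depth $l$ in [2] is proportional to $H_l+K_l$, where
$$H_1=K_1=t,\qquad K_{l+1}=\kappa_1(K_l),\qquad H_{l+1}=H_l\kappa_0(K_l)+K_{l+1}.$$

*Upper bound.* Since $\kappa_1(t)\ge t$, we have $t\le K_l\le1$. Thus $1-\kappa_0(K_l)\le\arccos(t)/\pi$. Induction on $l$ gives $\|\phi(x)-\phi(x')\|^2\le C\|x-x'\|$.

Normalization is 1-Lipschitz outside the open unit ball. For two contexts of the same device, the last bound is therefore at most $C\|a-a'\|$.

Partition $[0,1]^q$ into $m^q$ equal cubes. Any $\Sigma(p)$ is the sum of a between-cube covariance, of rank at most $m^q$, and a within-cube covariance, of trace at most $C/m$. Hence
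$$\gamma_n^{(1)}\le m^q\log(1+n)+Cn/m.$$
For $n\ge1$, take $m=\lceil n^{1/(q+1)}\rceil$. By (15),
$$g(N)\le CN^{1-2q/(q+1)}T^{q/(q+1)}\log T.$$
The exponent of $N$ is nonpositive because $q\ge1$. Theorem IV.1 gives the upper bound.

*Lower bound.* Take the device $u=0$ and the models $a\in\{1/m,\dots,1\}^q$, where $m=\lfloor T^{1/(q+1)}\rfloor$. The map $a\mapsto x$ is bi-Lipschitz on the cube, so
$$0\le\langle x,x'\rangle\le e^{-c\|a-a'\|^2}.$$
For $r\ge Cm^2$, the matrix with entries $\langle x,x'\rangle^r$ has off-diagonal row sums at most $1/2$. It therefore dominates $I/2$.

The functions $\kappa_0$ and $\kappa_1$ have nonnegative Taylor coefficients, and $\kappa_0(0)=1/2$. By the recursion, the kernel's coefficients dominate a constant multiple of those of $t\kappa_0(t)$. For even $r\ge2$, these are of order $r^{-3/2}$. Summing over even $r\ge Cm^2$ shows that the Gram matrix dominates $(c/m)I$.

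For the uniform design, $T\,\mathbb E_p\phi\phi^\top$ thus has $m^q$ eigenvalues of at least $cT/m^{q+1}\ge c$. Centering is a rank-one change, so $G_T\ge c(m^q-1)$ for this single menu. The menu has at most $\min\{K,T\}$ elements. For large $T$, Theorem IV.2(b) applies with $N^*=1$ and gives the lower bound. □
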